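# Entropy Numbers of Support Vector Classes *via* Slicing of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bounds of Williamson, Smola and Schölkopf on the entropy numbers of support vector classes. The original proof rests on the Maurey–Carl theorem for operators from a Hilbert space into $\ell_\infty^m$. We derive that theorem by cutting the unit ball into slabs, once for each data point, and centring the slabs at the shortest vector of the piece being cut. The only tools are the existence of this vector and a geometric series. The bounds hold for all sample sizes and indices, with smaller constants than the original ones. The same cutting lemma gives the Gordon–König–Schütt upper bound in $\ell_2$, which expresses the result in terms of the eigenvalues of the kernel.

**Index terms:** entropy numbers, covering numbers, kernel machines, Maurey–Carl theorem, convex sets.

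## 1 Introduction

This paper gives an elementary proof of the main theorem of Williamson, Smola and Schölkopf [16, Theorem 10]. That theorem concerns the values taken at $m$ data points by a support vector (SV) machine whose weight vector has bounded length. It says how accurately, in the maximum norm, all such vectors of values can be approximated from a list of $n$ vectors. Two effects enter the bound.

**Bounded weights.** If the weight vector and the data lie in the unit ball of a Hilbert space, one can achieve an accuracy of order

$$g(m,n):=\left(\frac{1}{\log n}\,\log\Big(1+\frac{m}{\log n}\Big)\right)^{1/2}, \tag{1}$$

whatever the dimension. This is the Maurey–Carl theorem. It contains the difficulty of the main theorem, and [16] quotes it without proof.

**Decay of the spectrum.** The feature vectors of a kernel machine lie in an ellipsoid, described by a diagonal operator $A$. The entropy numbers of $A$ therefore enter as a second factor. They are evaluated in [16] by another quoted result, due to Gordon, König and Schütt.

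We obtain both estimates from one lemma, and assume no result about entropy numbers. The constant $c\approx5.3771$ given in [16] becomes $\sqrt{12}<3.47$, and a factor $6$ disappears from two of the three inequalities.

### 1.1 Outline of the paper

Section 2 fixes notation. Section 3 explains the method and compares it with earlier ones. Section 4 contains the main theorem, whose whole proof is in Subsection 4.2. Section 5 concludes. The calculation for diagonal operators, which the main theorem does not need, is in the appendix.

## 2 Definitions and Notation

All spaces are real. We write $U_E$ for the closed unit ball of a normed space $E$, and $\ell_\infty^m$ for $\mathbb R^m$ with the maximum norm. The letter $H$ denotes a Hilbert space. The symbols $\log$ and $\ln$ stand for the binary and natural logarithms, and (1) is defined for integers $m\ge1$ and $n\ge2$.

For a bounded linear operator $T\colon E\to F$, the *entropy number* $\epsilon_n(T)$ is the infimum of those $\epsilon>0$ for which $T(U_E)$ can be covered by at most $n$ closed balls of radius $\epsilon$ with centres in $F$. In particular $\epsilon_1(T)\le\|T\|$.

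For $s>0$ we put

$$\Theta(s):=1+2\sum_{j=1}^\infty e^{-(2j-1)^2s}.$$

Comparison with $\sum_{j\ge1}e^{-js}$ gives

$$\Theta(s)\le 1+\frac{2}{e^s-1}. \tag{2}$$

## 3 Slicing Methods for Entropy Numbers

We want to divide $U_H$ into few pieces, on each of which $m$ given linear functionals are nearly constant. The obvious method is to cut the ball into slabs for each functional in turn. With slabs fixed in advance, the number of pieces can double at every step.

We let each piece choose its own slabs, so that its shortest vector lies in the middle of one of them. By convexity, the parts in all the other slabs are then appreciably farther from the origin. If a piece at distance $r$ from the origin is given weight $e^{-\beta r^2}$, these parts add little to the total weight. No piece of the unit ball weighs less than $e^{-\beta}$, so there cannot be many pieces.

We end this section with an account of earlier work. The estimate (1) goes back to Maurey (see [11]) and Carl [2]; see also Carl and Pajor [3] and the book [4]. One route to it is to cover the absolutely convex hull of the data by sparse averages, count these, and apply a duality theorem for entropy numbers. Attias and Kontorovich [1, Appendix A.3] obtain the averages by Maurey's random sampling, and Temlyakov [15] uses greedy approximation instead. Explicit constants for Maurey's theorem are studied in [17].

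A second route is the Gaussian packing argument for the dual Sudakov inequality [10]. In its basic form it has $\log(2m)$ in place of $\log(1+m/\log n)$; a recent self-contained version is [6, Lemma 15]. The finer logarithm can be recovered by adding Šidák's correlation inequality [13]. Our weight is the maximum of a Gaussian density over a set, where that argument uses its integral. With this change no correlation inequality is needed.

The closest and most elementary earlier proof known to us is that of Zhang [18, Theorem 4]. He rounds the function values, runs a perceptron-type algorithm on the resulting constraints, bounds its number of updates, and counts its possible outputs. This bounds the logarithm of the $\epsilon$-covering number by $O(\epsilon^{-2}\log(m/\epsilon))$, which is weaker than (1). The argument can be sharpened to give (1), by updating on unrounded residuals and disregarding the order of the updates. It then still consists of an algorithm, a termination bound and a separate enumeration. In our proof each data point is used once, and one inequality for the weights replaces these steps. Moreover, that enumeration grows like $\epsilon^{-2m}$ as $\epsilon\to0$. Our count has the correct order $\epsilon^{-m}$, so it also replaces the volume argument [4, 5] for diagonal operators.

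Our ingredients have precedents. The growth of the shortest vector consistent with the data underlies the mistake bounds of Li and Long [7] and of Liang and Recht [8]. Talagrand [14] uses the distance from the origin to a convex hull to construct partitions of uniformly convex bodies. Splitting a class by its value at the next point is the usual way to bound sequential covering numbers [12]. Counting with Gaussian weights is classical for lattice points in a ball [9]. We know of no earlier statement of their combination in Lemma 1 below.

## 4 Entropy Numbers for Support Vector Classes

### 4.1 The Feature Map and Its Scaling

We use the setting of [16, Section 5]. Let $k$ be a nonzero Mercer kernel on $\mathcal X$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and normalized eigenfunctions $\psi_j$. As in [16, (27)–(28)], the eigenvalues are summable,

$$|\psi_j(\mathbf x)|\le C_k\quad\text{for all } j \text{ and } \mathbf x\in\mathcal X, \tag{3}$$

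and the feature map is $\Phi(\mathbf x)=(\sqrt{\lambda_j}\,\psi_j(\mathbf x))_j\in\ell_2$. We need (3) only at the data points. If there are finitely many eigenvalues, $\ell_2$ is understood to have the corresponding finite dimension.

Let $(a_j)_j$ be a sequence of nonzero numbers with $(\sqrt{\lambda_j}/a_j)_j\in\ell_2$. Its *scaling operator* on $\ell_2$ is

$$A\colon (w_j)_j\mapsto (R_Aa_jw_j)_j,\qquad R_A:=C_k\big\|(\sqrt{\lambda_j}/a_j)_j\big\|_{\ell_2}. \tag{4}$$

We take $(a_j)_j$ to be bounded, since otherwise the bounds below are infinite.

Given $\mathbf x_1,\dots,\mathbf x_m\in\mathcal X$ and $R_{\mathbf w}>0$, define

$$T\colon\ell_2\to\ell_\infty^m,\qquad Tw:=R_{\mathbf w}\big(\langle w,\Phi(\mathbf x_i)\rangle\big)_{i=1}^m. \tag{5}$$

Thus $T(U_{\ell_2})$ is the SV class with weight bound $R_{\mathbf w}$, restricted to the data.

### 4.2 Slicing and the Main Bounds

The following lemma carries out the plan of Section 3.

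**Lemma 1 (Slicing the unit ball)** *Let $u_1,\dots,u_m\in U_H$ and $\beta,\delta_1,\dots,\delta_m>0$. Then $U_H$ is a union of at most*

$$e^{\beta}\prod_{i=1}^m\Theta(\beta\delta_i^2)$$

*pieces such that, on each piece and for each $i$, the values of $\langle\cdot,u_i\rangle$ lie in an interval of length $2\delta_i$.*

**Proof** A nonempty closed convex set $K\subseteq U_H$ has a shortest vector $v$. Give $K$ the weight $W(K):=e^{-\beta\|v\|^2}$, and put $W(\emptyset):=0$. For $w\in K$ we have $\langle v,w-v\rangle\ge0$, since otherwise a small step from $v$ towards $w$ would shorten $v$. Hence

$$\|w\|^2\ \ge\ \|v\|^2+\|w-v\|^2\ \ge\ \|v\|^2+\langle w-v,u_i\rangle^2. \tag{6}$$

To *slice $K$ along $u_i$* is to replace it by the closed convex sets

$$K_j:=\{w\in K:\ (2j-1)\delta_i\le\langle w-v,u_i\rangle\le(2j+1)\delta_i\},\qquad j\in\mathbb Z,$$

whose union is $K$. We have $W(K_0)=W(K)$, and (6) gives $W(K_j)\le e^{-(2|j|-1)^2\beta\delta_i^2}\,W(K)$ for $j\ne0$. Therefore

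$$\sum_{j\in\mathbb Z}W(K_j)\le\Theta(\beta\delta_i^2)\,W(K). \tag{7}$$

Start with $U_H$, which has weight $1$. For $i=1,\dots,m$, slice every current piece along $u_i$ and discard the empty sets. By (7) the final pieces have total weight at most $\prod_i\Theta(\beta\delta_i^2)$, and each weighs at least $e^{-\beta}$. ∎

Slabs of equal width give the Maurey–Carl theorem, with no distinction between large and small $n$.

**Proposition 2 (Operators into $\ell_\infty^m$)** *For every bounded linear operator $S\colon H\to\ell_\infty^m$ and every $n\ge2$,*

$$\epsilon_n(S)\le\sqrt{12}\,\|S\|\,g(m,n).$$

**Proof** We may assume $\|S\|=1$, so that $Sw=(\langle w,u_i\rangle)_i$ with $u_i\in U_H$. Put $L:=\log n$. Apply Lemma 1 with $\beta:=\frac12\ln n$ and all $\delta_i$ equal to $\delta:=\sqrt{12}\,g(m,n)$. The image of each piece under $S$ lies in a cube of side $2\delta$, that is, in a ball of radius $\delta$. Since

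$$e^{\beta\delta^2}=(1+m/L)^6\ge1+6m/L,$$

inequality (2) shows that the number of pieces is at most

$$\sqrt n\,\Big(1+\frac{L}{3m}\Big)^m\le\sqrt n\,e^{L/3}\le\sqrt n\,2^{L/2}=n.$$

The last inequality uses $e^2<8$. ∎

We can now prove the main result.

**Theorem 3 (Entropy numbers of SV classes)** *Let $A$ and $T$ be given by (4) and (5), and let $c=\sqrt{12}$. For all integers $m\ge1$, $n\ge2$ and $t\ge1$,*

$$\epsilon_n(T)\le c\,\|A\|\,R_{\mathbf w}\,\log^{-1/2}n\ \log^{1/2}\Big(1+\frac m{\log n}\Big), \tag{8}$$

$$\epsilon_t(T)\le R_{\mathbf w}\,\epsilon_t(A), \tag{9}$$

$$\epsilon_{nt}(T)\le c\,R_{\mathbf w}\,\log^{-1/2}n\ \log^{1/2}\Big(1+\frac m{\log n}\Big)\,\epsilon_t(A). \tag{10}$$

These are the three inequalities of [16, Theorem 10], where $c$ is larger and the last two have an additional factor $6$. The condition $n\ge2$ only ensures that the right-hand sides are defined. The reduction to Proposition 2 is the factorization used in [16], which we write out in full.

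**Proof** Let $u_i:=\big(\sqrt{\lambda_j}\,\psi_j(\mathbf x_i)/(R_Aa_j)\big)_j$. By (3) and (4), $\|u_i\|\le1$ and $\langle Aw,u_i\rangle=\langle w,\Phi(\mathbf x_i)\rangle$. Thus $T=R_{\mathbf w}SA$, where $Sw:=(\langle w,u_i\rangle)_i$ and $\|S\|\le1$.

Suppose that $A(U_{\ell_2})$ is covered by balls of radius $r$ with centres $y_1,\dots,y_t$, and $S(U_{\ell_2})$ by balls of radius $\rho$ with centres $z_1,\dots,z_n$. Then the $nt$ balls of radius $r\rho$ with centres $Sy_p+rz_q$ cover $SA(U_{\ell_2})$. Hence

$$\epsilon_{nt}(T)\le R_{\mathbf w}\,\epsilon_n(S)\,\epsilon_t(A)\qquad\text{for all }n,t\ge1.$$

The case $n=1$ gives (9). For $n\ge2$, Proposition 2 gives (10), and setting $t=1$ in (10) gives (8). ∎

### 4.3 Bounds in Terms of Eigenvalues

To use Theorem 3 for a particular kernel, one needs a bound on $\epsilon_t(A)$. Lemma 1 with slabs of unequal widths gives the upper bound of Gordon, König and Schütt [5] in $\ell_2$, with the constant used in [16].

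**Proposition 4 (Diagonal operators)** *Let $D\colon\ell_2\to\ell_2$ be diagonal with entries $\sigma_1\ge\sigma_2\ge\cdots\ge0$. For all $t\ge1$,*

$$\epsilon_t(D)\le6\sup_j\,(\sigma_1\cdots\sigma_j/t)^{1/j}.$$

Appendix A contains the proof. Taking $D=A$ and applying Theorem 3, we obtain the spectral form of the result (compare [16, Corollary 7]).

**Corollary 5 (Spectral bounds)** *Suppose that the sequence $(a_j)_j$ in (4) is positive and nonincreasing, and put*

$$E_t:=6\,C_k\,\big\|(\sqrt{\lambda_s}/a_s)_s\big\|_{\ell_2}\ \sup_j\,(a_1\cdots a_j/t)^{1/j}.$$

*Then, for $t\ge1$ and $n\ge2$,*

$$\epsilon_t(A)\le E_t,\qquad \epsilon_t(T)\le R_{\mathbf w}E_t,\qquad \epsilon_{nt}(T)\le\sqrt{12}\,R_{\mathbf w}\,g(m,n)\,E_t.$$

Since $T$ does not depend on $(a_j)_j$, one may take the infimum over these sequences in the last two bounds.

## 5 Conclusions

The two entropy estimates behind the SV bounds of [16] both follow from the weight inequality (7), which itself follows from the nearest point property of convex sets. The proof uses no random sampling, duality theorem, correlation inequality or volume comparison. The bounds do not depend on the positions of the data points, so they can replace the original ones in the generalization bounds of [16, Sections 4 and 9]. We chose the parameters to keep the arithmetic short, and do not claim that $\sqrt{12}$ is optimal.

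## A Proof of Proposition 4

**Proof** We first bound $\Theta$ in a form suited to narrow slabs. The inequality $x^2\ge\sqrt2\,x-\frac12$, applied at $x=(2j-1)\sqrt s$, gives

$$\Theta(s)-1\le2\sqrt e\sum_{j\ge1}e^{-(2j-1)\sqrt{2s}}=\frac{\sqrt e}{\sinh\sqrt{2s}}\le\sqrt{\frac e{2s}}\le\frac6{5\sqrt s}. \tag{11}$$

The case $D=0$ is trivial. Otherwise the supremum in the proposition is positive and at most $\sigma_1$, and we rescale $D$ to make it $1$. Then $\sigma_j^{\,j}\le\sigma_1\cdots\sigma_j\le t$ for all $j$, so the number $d$ of entries exceeding $18/5$ is finite. If $d=0$, then $\epsilon_t(D)\le\|D\|\le18/5$ and we are done.

If $d\ge1$, apply Lemma 1 to the first $d$ coordinate vectors, with

$$\beta:=\frac d4,\qquad \delta_j:=\frac{24}{5\sigma_j\sqrt d}\quad(j\le d).$$

By (11) and $\sigma_j>18/5$,

$$\Theta(\beta\delta_j^2)\le1+\frac{\sigma_j}2\le\frac79\,\sigma_j.$$

Since $e<6561/2401=(9/7)^4$, the number of pieces is at most

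$$\Big(\frac79\,e^{1/4}\Big)^d\sigma_1\cdots\sigma_d\le t.$$

Fix a piece. For $j\le d$, let $z_j$ be the midpoint of an interval of length $2\delta_j$ containing the $j$th coordinates of its elements. Put $z_j:=0$ for $j>d$. Every $w$ in the piece satisfies

$$\|Dw-Dz\|^2\le\sum_{j\le d}\sigma_j^2\delta_j^2+\Big(\frac{18}5\Big)^2\sum_{j>d}w_j^2\le\Big(\frac{24}5\Big)^2+\Big(\frac{18}5\Big)^2=36.$$

Hence $\epsilon_t(D)\le6$. ∎
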